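# How Much Can Balancing Buy? The Exact Price of Choosing Between Sufficiency and Separation for Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When base rates differ, an imperfect predictor of a binary label cannot satisfy both *sufficiency* and *separation*. One response is to enforce a single criterion. Gultchin et al. (2022) proposed to minimize the larger of the two violations instead. We determine how much this can gain, for binary labels, finitely many groups with unequal base rates, and finite-valued randomized predictors that may use the group.

Let $c$ be the smallest probability of a label within a group. Every predictor whose between-group violations are at most $L$ can be post-processed into an exactly separated classifier with sufficiency violation at most $L/c$. If the predictor is binary, this can be done at a cost of at most $L$ in accuracy. For every choice of base rates, we construct distributions showing that $1/c$ is optimal, even if either criterion may be the one enforced. Committing to exact sufficiency has worst-case factor $\Theta(1/c+1/d)$, where $d$ is the largest difference in base rates. The factor for separation becomes unbounded with three labels, or without access to the group.

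## 1 Introduction

Predictions about people are commonly audited in two ways. *Separation* asks that error rates agree across groups, and *sufficiency* asks that a prediction mean the same thing in every group. The dispute over the COMPAS recidivism score set these requirements against each other. Chouldechova (2017) and Kleinberg et al. (2017) then showed that the conflict is unavoidable unless base rates are equal or prediction is perfect.

Two kinds of advice followed. Pleiss et al. (2017) suggested that a practitioner may do best to choose one goal. Gultchin et al. (2022) argued for balancing the two. They refined the impossibility theorem, introduced the loss $\max(\Delta^{\rm suff},\Delta^{\rm sep})$, and reported better trade-offs on four datasets.

Their experiments leave open how large the advantage of balancing can be. A better optimizer, richer features or a many-valued score might reach a loss far below that of any predictor enforcing one criterion. We find the exact limit of this advantage. For binary labels it depends only on the base rates.

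### 1.1 Our contributions

We work at the population level, with binary labels and finite-valued randomized predictors that may use the group. Let $c$ be the smallest within-group label probability, and let $d>0$ be the largest difference in base rates.

- **A lower bound on the balanced loss.** On every distribution, the loss of every predictor is at least $c$ times the best loss of an exactly separated classifier (Theorem 1). The bound does not depend on the number of groups or of score values. For binary classifiers it has a version that also controls accuracy.
- **A matching example.** For all base rates, a single binary feature lets balancing beat *both* exact criteria by a factor arbitrarily close to $1/c$ (Theorem 2).
- **An asymmetry between the criteria.** The worst-case factor for exact sufficiency lies between $\max(1/c,1/d)$ and $1/c+4/d$ (Theorem 3). It diverges as the base rates approach each other.

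Section 2 discusses related work and Section 3 states the results. Section 4 describes the post-processing steps. Section 5 evaluates the factors at benchmark base rates and shows that two of our assumptions are necessary. The proofs are in the appendix.

## 2 Background

**Approximate impossibility.** Kleinberg et al. (2017), Pleiss et al. (2017) and Gultchin et al. (2022) prove stable forms of the impossibility theorem. More recently, Smola and Smola (2026, Theorem C.1) bound prediction error linearly in the fairness tolerances. Elzayn and Goldin (2026) express a weighted sum of signed violations of a globally calibrated score through its mean squared error. These are the closest quantitative results. They make some finite comparison factor plausible, but they do not identify it.

**Balancing several criteria.** Hsu et al. (2022) compute trade-offs by integer programming, and Bell et al. (2023) study the size of the approximately fair region. Benger and Ligett (2025) obtain a convex frontier for $f$-divergence relaxations when the features determine the group.

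**Enforcing one criterion.** Hardt et al. (2016) introduced randomized post-processing for separation, and we use their mixing step. Post-processing for sufficiency is studied by Canetti et al. (2019), Baumann et al. (2022) and Benger and Ligett (2026). The last work describes all attainable predictive values and computes the sufficient classifier closest to separation.

We know of no earlier tight comparison between these one-criterion solutions and the best balanced predictor.

## 3 Theoretical Contribution

### 3.1 Separation and Sufficiency

Let $X$ denote the features, $Y\in\{0,1\}$ the label, and $A$ the group, which takes finitely many values. Write $\bar x=1-x$. The base rates are $p_a=\mathbb P[Y=1\mid A=a]\in(0,1)$, and the base odds are $\rho_a=p_a/\bar p_a$. Name the groups so that $p_0$ is the smallest base rate and $p_1$ the largest. We assume they differ and set
$$d=p_1-p_0>0,\qquad c=\min(p_0,\bar p_1).$$
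Thus every $p_a$ lies in $[c,\bar c]$, and $d\le 1-2c$.

A *predictor* $R$ is a finite-valued randomized function of $(X,A)$. A *classifier* is a predictor with values in $\{0,1\}$. A *post-processing* of $R$ is a randomized function of $(R,A)$. Put
$$P_a(z)=\mathbb P[R=z\mid Y=1,A=a],\qquad N_a(z)=\mathbb P[R=z\mid Y=0,A=a],$$
and $W_a=p_aP_a+\bar p_aN_a$. Where $W_a(z)>0$, let $r_a(z)=\mathbb P[Y=1\mid R=z,A=a]$. The two gaps and the balanced loss are
$$\Delta^{\rm sep}(R)=\max_{a,b}\max\{\mathrm{TV}(P_a,P_b),\mathrm{TV}(N_a,N_b)\},$$
$$\Delta^{\rm suff}(R)=\max_{a,b,z}|r_a(z)-r_b(z)|,\qquad \mathcal L(R)=\max\{\Delta^{\rm sep}(R),\Delta^{\rm suff}(R)\}.$$
Here TV is total variation distance, and $r_a(z)$ and $r_b(z)$ are compared only where both are defined. The gaps vanish exactly when $R\perp A\mid Y$ and $Y\perp A\mid R$, respectively.

For a classifier, $\Delta^{\rm sep}$ is the largest between-group difference in true or false positive rate (TPR, FPR). Likewise, $\Delta^{\rm suff}$ is the largest difference in positive or negative predictive value (PPV, NPV). With two groups, $\mathcal L$ is the between-group form of the loss that Gultchin et al. use in their main experiments. We also write $\mathrm{FNR}=1-\mathrm{TPR}$, $\mathrm{FDR}=1-\mathrm{PPV}$ and $\mathrm{FOR}=1-\mathrm{NPV}$.

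For a given distribution, let $\mathrm{OPT}$ be the infimum of $\mathcal L$ over all predictors. Let $\mathrm{OPT}_{\rm sep}$ and $\mathrm{OPT}_{\rm suff}$ be its infima over exactly separated and exactly sufficient predictors.

### 3.2 Theoretical Result: The Price of Choosing One Criterion

**How does this differ from an approximate impossibility theorem?** Such a theorem relates the gaps of a predictor to its own accuracy. We compare different predictors on the same data. Removing a small separation gap changes error rates only slightly, but it can change predictive values greatly when one prediction is rare. Theorem 1 of Gultchin et al. excludes rare predictions by assumption. The following theorem allows them.

**Theorem 1.** *Let $R$ be a predictor and let $L=\mathcal L(R)$.*

1. *Some binary post-processing of $R$ has $\Delta^{\rm sep}=0$ and $\Delta^{\rm suff}\le L/c$.*
2. *If $R$ is a classifier, such a post-processing can be chosen to change the TPR and FPR of every group by at most $\Delta^{\rm sep}(R)$. In particular, no group loses more than $\Delta^{\rm sep}(R)$ in accuracy.*

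For the converse, fix any base rates and $u\in(0,1]$. Define a distribution $\mathcal D_u$ with one binary feature as follows. With probability $1-u$, set $X=Y$. Otherwise draw $X$ afresh from $\mathrm{Bernoulli}(p_A)$.

**Theorem 2.** *On $\mathcal D_u$, the classifier $X$ has error at most $u/2$, and both of its gaps equal $ud$. Every predictor satisfies*
$$(c+3u)\max(\Delta^{\rm sep},\Delta^{\rm suff})+(1-c)\min(\Delta^{\rm sep},\Delta^{\rm suff})\ \ge\ ud.$$
*In particular, if either gap is zero, the other is at least $ud/(c+3u)$.*

**Theorem 3.** *Let $R$ be a predictor with $L=\mathcal L(R)$ and $(1/c+4/d)L<1$. Some binary post-processing of $R$ has $\Delta^{\rm suff}=0$ and*
$$\Delta^{\rm sep}\le\frac{L}{c\,(1-4L/d)}\le\Big(\frac1c+\frac4d\Big)L .$$
*On $\mathcal D_1$, every exactly sufficient predictor has $\Delta^{\rm sep}=1$, although $\mathrm{OPT}\le d$.*

**Corollary.** *Fix the base rates and consider all distributions having them. The smallest valid constant $K$ in each of the inequalities*
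$$\mathrm{OPT}_{\rm sep}\le K\cdot\mathrm{OPT},\qquad \min(\mathrm{OPT}_{\rm sep},\mathrm{OPT}_{\rm suff})\le K\cdot \mathrm{OPT}$$
*is exactly $1/c$. The smallest valid constant in $\mathrm{OPT}_{\rm suff}\le K\cdot\mathrm{OPT}$ lies in $[\max(1/c,1/d),\ 1/c+4/d]$.*

Under a mild further condition, the gaps can also be traded gradually.

**Observation 1.** *Let a classifier have separation gap $s$ and sufficiency gap $t$. Suppose that $\min_a\mathrm{TPR}_a>\max_a\mathrm{FPR}_a$, and that every group's rate of positive predictions lies in $[c,\bar c]$. For every $\sigma\in[0,s]$, some post-processing has separation gap $s-\sigma$ and sufficiency gap at most $t+\sigma(1-c)/c$.*

The observation applies to $X$ on $\mathcal D_u$ for $u<1/2$. Letting $u\to0$ in Theorem 2 shows that the rate $(1-c)/c$ cannot be lowered.

The main idea behind Theorems 1(1) and 3 is to threshold each group so that it has as many false positives as false negatives. We show that a small balanced loss forces these *break-even* error rates to be close across groups, even though the groups use different decision rules. Within group $a$, however, the two rates have ratio $\rho_a$. These facts confine all groups to a small region of ROC space, in which exact separation costs at most $L/c$. Break-even thresholding need not preserve accuracy, so Theorem 1(2) uses a separate argument.

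## 4 Methods

We use three post-processing steps. Each needs only the joint law of $(R,A,Y)$.

We discard values of $R$ that have probability zero. Where $W_a(z)=0$, we set $r_a(z)=r_b(z)$ for some $b$ with $W_b(z)>0$. Then, for all $a,b$ and at every value,
$$|r_a-r_b|\le\Delta^{\rm suff}(R),\qquad p_aP_a=r_aW_a,\qquad \bar p_aN_a=(1-r_a)W_a. \tag{1}$$

**Break-even thresholding.** In group $a$, accept values in decreasing order of $r_a$ until the accepted mass is $p_a$, randomizing on the last value. This gives a threshold $\theta_a$ and acceptance probabilities $h_a(z)$, with $h_a=1$ where $r_a>\theta_a$ and $h_a=0$ where $r_a<\theta_a$. Let
$$F_a=\sum_zN_ah_a,\qquad V_a=\sum_zP_a(1-h_a).$$
False positives and false negatives have equal mass, so the resulting classifier satisfies
$$F_a=\rho_aV_a,\qquad \mathrm{FPR}_a=\mathrm{FOR}_a=F_a,\qquad \mathrm{FNR}_a=\mathrm{FDR}_a=V_a. \tag{2}$$
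We write $F=\max_aF_a$ and $V=\max_aV_a$.

**Leveling error rates** (Hardt et al., 2016). Suppose a classifier has $\mathrm{FPR}_a=f_a\le f$ and $\mathrm{TPR}_a=\tau_a\ge\tau$, where $f<\tau$. In group $a$, keep its output with probability $w_a=(\tau-f)/(\tau_a-f_a)$. Output $1$ with probability $f-w_af_a$, and output $0$ with probability $\bar\tau-w_a\bar\tau_a$. These three numbers are nonnegative and sum to one. Every group now has FPR $f$ and TPR $\tau$.

Put $q_a=p_a\tau+\bar p_af\in(0,1)$. The new PPV is $p_a\tau/q_a$ and the new FOR is $p_a\bar\tau/\bar q_a$. Both are nondecreasing in $p_a$. The sufficiency gap is therefore $\max(G_+,G_-)$, where
$$G_+=\frac{d\,\tau f}{q_0q_1},\qquad G_-=\frac{d\,\bar\tau\bar f}{\bar q_0\bar q_1}. \tag{3}$$

**Leveling predictive values.** This is a standard garbling (Blackwell, 1953; see also Benger and Ligett, 2026). Suppose $F<p_0$ and $V<\bar p_1$. Let $H$ be the break-even output in group $a$, and let $\eta(H)\in\{F_a,1-V_a\}$ be the posterior probability of $Y=1$ given $H$. We have
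$$F_a\le F<p_a<1-V\le1-V_a.$$

Define a joint law of binary variables $(Z,H)$ as follows. Let $\mathbb P[Z=1]=(p_a-F)/(1-F-V)$. Choose the conditional laws of $H$ so that $\mathbb E[\eta\mid Z=0]=F$ and $\mathbb E[\eta\mid Z=1]=1-V$. Then $\mathbb E\eta=p_a$, so $H$ has its correct marginal.

Drawing $Z$ from its conditional law given $H$ is thus a post-processing. It has FOR $F$ and PPV $1-V$ in every group, and
$$\mathrm{FNR}_a=\frac{F\,(1-V-p_a)}{p_a\,(1-F-V)}. \tag{4}$$

## 5 Examples

### 5.1 Datasets

We ran no experiments. The table evaluates the Corollary, with rounding, at the base rates in Table 1 of Gultchin et al.

| Dataset | $p_0,\ p_1$ | Factor for separation | Factor for sufficiency |
|---|---|---|---|
| Color-MNIST | 0.29, 0.69 | 3.45 | 3.45 to 13.4 |
| COMPAS | 0.39, 0.53 | 2.56 | 7.14 to 31.1 |
| NELS | 0.311, 0.484 | 3.22 | 5.78 to 26.3 |
| Adult Income | 0.11, 0.30 | 9.09 | 9.09 to 30.1 |

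These are worst cases over all possible features. Our examples approach $1/c$ as prediction becomes accurate, and on a noisy task the gain can be much smaller. On COMPAS a coin flip has loss $d=0.14$, while the reported balanced classifiers have a mean PPV gap of $0.122$.

### 5.2 Two Necessary Assumptions

**Access to the group.** On $\mathcal D_u$, suppose $R$ is drawn from a law $K_X$ that does not depend on $A$. Then $N_a=(1-up_a)K_0+up_aK_1$. Exact separation forces $K_0=K_1$, and hence a sufficiency gap of $d$. The group-blind classifier $X$ has loss $ud$, so the ratio $1/u$ is unbounded.

**Binary labels.** Let $Y\in\{1,2,3\}$, and measure both gaps by the largest total variation distance between the relevant conditional laws. Give group $a\in\{0,1\}$ the label distribution $(\bar p_a/2,\bar p_a/2,p_a)$, where $p_0=1/3$ and $p_1=1/2$. Every label has probability at least $1/4$ in each group. For small $\gamma>0$, let $X$ be binary with
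$$\big(\mathbb P[X=1\mid Y=y,A=a]\big)_{y=1,2,3}=\big(\gamma(1+p_a),\ \gamma(1-p_a),\ 1\big).$$
The separation gap of $X$ is $\gamma/6$. In both groups, the posteriors given $X=0$ and $X=1$ are within $O(\gamma)$ of $(\frac12,\frac12,0)$ and $(0,0,1)$. Hence $\mathcal L(X)=O(\gamma)$.

For any predictor and value $z$, the likelihood $\ell_y=\mathbb P[R=z\mid Y=y,A=a]$ is a linear combination of the displayed vector and $(1,1,1)$. Therefore
$$(1-\gamma)(\ell_1-\ell_2)=\gamma p_a(2\ell_3-\ell_1-\ell_2).$$
Under exact separation the same $\ell$ satisfies this for both groups. It must then be constant, and the sufficiency gap is $1/6$.

In terms of the posterior $\mu$ of $Y$ given $R=z$ and $A=a$, the relation reads $(1-\gamma)(\mu_1-\mu_2)=\gamma(\mu_3-p_a)$. No $\mu$ satisfies this for both groups. Under exact sufficiency the groups therefore share no output, and the separation gap is $1$. As $\gamma\to0$, balancing beats both exact criteria by an unbounded factor.

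## 6 Conclusion

For binary labels and group-aware randomized predictors, balancing improves the loss of Gultchin et al. over exact separation by at most a factor $1/c$. This limit is optimal for all unequal base rates. The potential gain is modest when both labels are common in every group, and large when one is rare. The exact constant for sufficiency remains open, as do finite-sample versions of these comparisons.

## Appendix A: Proofs from Section 3

Write $s=\Delta^{\rm sep}(R)$, $t=\Delta^{\rm suff}(R)$ and $L=\max(s,t)$. Put $\alpha=p_1\bar p_0$ and $\beta=p_0\bar p_1$, so that $\alpha-\beta=d$.

By *label symmetry* we mean exchanging the two labels and the two values of each binary prediction. This exchanges $p_0$ with $\bar p_1$, $F$ with $V$, and $G_+$ with $G_-$. It preserves $s,t,c,d,\alpha$ and $\beta$.

### A.1 Break-even error rates

**Claim 1.** *For all groups $a,b$,*
$$(1-L)F_a\le F_b+L,\qquad (1-L)V_a\le V_b+L.$$

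*Proof.* By label symmetry it suffices to prove the first inequality. Let $\theta=\theta_a$ and define
$$\phi(z)=\begin{cases}\theta,& r_a(z)\ge\theta,\\[2pt] \bar\theta\,\dfrac{r_a(z)}{1-r_a(z)},& r_a(z)<\theta.\end{cases}$$
Then $0\le\phi\le\theta$. Checking the cases $r_a>\theta$, $r_a=\theta$ and $r_a<\theta$ with (1) gives
$$N_a\phi=\theta N_ah_a+\bar\theta\rho_aP_a(1-h_a).$$
Summing and using (2), we get $\sum N_a\phi=F_a$. Since $\mathrm{TV}(N_a,N_b)\le L$,
$$F_a\le\theta L+\sum N_b\phi\le\theta L+\theta F_b+\sum N_b(1-h_b)\phi. \tag{5}$$

We next show that, at every value,
$$(1-L)(1-r_b)\phi\le\bar\theta L(1-r_b)+(\bar\theta+L)r_b. \tag{6}$$
If $r_b\ge\theta-L$, use $\phi\le\theta$. It then suffices that $(1-r_b)(\theta-L)\le(1-\theta+L)r_b$, which is equivalent to $r_b\ge\theta-L$.

If $r_b<\theta-L$, then $r_a\le r_b+L<\theta$, and
$$(1-L)\phi\le\bar\theta(1-L)\frac{r_b+L}{1-r_b-L}=\bar\theta L+\frac{\bar\theta r_b}{1-r_b-L}.$$
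Here $1-r_b-L>\bar\theta$, so $\bar\theta(1-r_b)/(1-r_b-L)\le\bar\theta+L$. Multiplying the last display by $1-r_b$ proves (6).

Multiply (6) by $W_b(1-h_b)/\bar p_b$ and sum over $z$. By (1) and (2),
$$(1-L)\sum N_b(1-h_b)\phi\le\bar\theta L(1-F_b)+(\bar\theta+L)F_b.$$
Substituting in (5) gives $(1-L)F_a\le F_b+L(1-\theta L)\le F_b+L$. ∎

**Claim 2.** *Suppose $L<d/2$, and let $\Gamma=\alpha(1-L)^2-\beta$. Then $\Gamma\ge d-2\alpha L\ge d-2L>0$, and*
$$\Gamma F\le p_1L(1-\bar p_0L),\qquad \Gamma V\le\bar p_0L(1-p_1L).$$

*Proof.* The bound on $\Gamma$ follows by expanding the square. By Claim 1 and (2),
$$(1-L)F\le F_0+L\le\rho_0V+L,\qquad (1-L)V\le V_1+L\le F/\rho_1+L.$$
Since $\rho_0/\rho_1=\beta/\alpha$, these give
$$(1-L)^2F\le(\beta/\alpha)F+\rho_0L+L(1-L).$$
Multiplying by $\alpha$ yields the bound on $F$. Label symmetry yields the bound on $V$. ∎

### A.2 Proof of Theorem 1(1)

If $L\ge cd$, output a fair coin. It is exactly separated and has sufficiency gap $d\le L/c$.

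Now assume $L<cd$. Since $c<1/2$, Claim 2 applies. Moreover,
$$c(1+d+2\alpha)\le c(2\bar c+2\bar c^{\,2})\le4c\bar c\le1,$$
so $\Gamma(F+V)\le(1+d)L<d-2\alpha L\le\Gamma$. Thus $F+V<1$, and we may level the break-even classifier to $f=F$ and $\tau=1-V$.

By label symmetry it suffices to show $G_+\le L/c$. This is clear if $F=0$. Otherwise $L>0$ by Claim 2. We have $q_0q_1\ge p_0p_1\tau^2+(\alpha+\beta)\tau f$, so (3) and Claim 2 give
$$\frac d{G_+}\ge p_0p_1\frac{1-V}{F}+\alpha+\beta\ge\frac{p_0\,[\,d-\bar p_0L-2\alpha L(1-L)\,]}{L(1-\bar p_0L)}+\alpha+\beta .$$
The right side equals
$$\frac{p_0d}{L}+d^2+kB,\qquad\text{where}\quad k=1-p_0-p_1,\quad B=\frac{p_1-p_0^2-\bar p_0L(p_0+p_1)}{1-\bar p_0L}. \tag{7}$$
To verify this, subtract $p_0d/L$ from both expressions and multiply by $1-\bar p_0L$. Each becomes
$$p_1-3p_0p_1+p_0^2p_1+p_0^3-\bar p_0L\,(p_0+p_1-4p_0p_1).$$

Since $L\le1/2$ and $p_1-p_0^2\ge\bar p_0p_1$, we have $0\le B\le2$.

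- If $k\ge0$, then $c=p_0$, and (7) is at least $cd/L$.
- If $k<0$, then $c=p_0+k$. As $B\le2<d/L$, we have $kB\ge kd/L$, and (7) is again at least $cd/L$.

Hence $G_+\le L/c$. ∎

### A.3 Proof of Theorem 1(2)

Let $\tau_a$ and $f_a$ be the TPR and FPR of $R$, and let $\hat q_a=W_a(1)$. The intervals $[\min_a\tau_a,\max_a\tau_a]$ and $[\min_af_a,\max_af_a]$ have length at most $s$.

**Case 1: the intervals share a point $w$.** Output a coin with bias $w$. Every rate moves by at most $s$, and the sufficiency gap is $d$. We have $|\tau_1-f_0|\le2s$ and
$$\hat q_1-\hat q_0=p_0(\tau_1-\tau_0)+\bar p_1(f_1-f_0)+d(\tau_1-f_0).$$
Hence $|\hat q_1-\hat q_0|\le(1+d)s$. By (1),
$$d=\sum W_1(r_1-r_0)+\sum(W_1-W_0)r_0\le t+(1+d)s\le(3-2c)L.$$
This is at most $L/c$, because $1-c(3-2c)=(1-c)(1-2c)\ge0$.

**Case 2: the intervals are disjoint.** By flipping the prediction before and after post-processing if necessary, we may assume
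$$f:=\max_af_a<\tau:=\min_a\tau_a.$$
Level the error rates to $(f,\tau)$. Every rate moves by at most $s$. By label symmetry it again suffices to show $G_+\le L/c$.

Direct subtraction gives the changes in PPV and FOR:
$$r_a(1)-\frac{p_a\tau}{q_a}=\frac{\bar p_a\,r_a(1)\,(f-f_a)+p_a(1-r_a(1))(\tau_a-\tau)}{q_a}, \tag{8}$$
$$\frac{p_a\bar\tau}{\bar q_a}-r_a(0)=\frac{\bar p_a\,r_a(0)\,(f-f_a)+p_a(1-r_a(0))(\tau_a-\tau)}{\bar q_a}.$$
Both are nonnegative. So only the change in group $0$ can increase the PPV difference, and only the change in group $1$ can increase the FOR difference. This gives
$$G_+\le L\Big(1+\frac{\bar c}{q_0}\Big),\qquad G_-\le L\Big(1+\frac{\kappa}{\bar q_1}\Big),\qquad\text{where }\kappa=p_1+(1-2p_1)r_1(0). \tag{9}$$

**Case 2a: $q_0\ge c$.** The first bound in (9) gives $G_+\le L/c$.

**Case 2b: $q_0<c$.** Positive predictions are rare here, so we control $G_+$ through $G_-$.

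The inequality $q_0<p_0$ says that $f<\rho_0\bar\tau$. Hence $\bar\tau>0$ and $f<\rho_1\bar\tau$, which means $q_1<p_1$. It follows that
$$r_1(0)\le p_1\bar\tau/\bar q_1\le\rho_1\bar\tau.$$
If $p_1\le1/2$, then $r_1(0)\le\bar\tau$ and $0\le1-2p_1\le\bar c-p_1$. If $p_1>1/2$, then $\kappa\le p_1\le\bar c$. In both cases,
$$\kappa\le p_1+(\bar c-p_1)\bar\tau=p_1\tau+\bar c\,\bar\tau,\qquad\text{so}\qquad\bar q_1+\kappa\le1-\bar p_1f+\bar c\,\bar\tau. \tag{10}$$

Put $q=c\tau+\bar cf$. Then $0<q\le q_0<c$ and $q\le q_1$. By (3),
$$G_+=G_-\cdot\frac{\tau f\,\bar q_0\bar q_1}{\bar\tau\bar f\,q_0q_1}.$$
Using (9), (10) and $\bar q_0/q_0\le\bar q/q$, we obtain
$$c\,\bar fq_1\,G_+\le L\left[c\tau(1-\bar p_1f)\cdot\frac{f\bar q}{q\bar\tau}+\bar cf\cdot\frac{c\tau\bar q}{q}\right]. \tag{11}$$

The first fraction is at most $1$, because $q\bar\tau-f\bar q=(c-q)(\tau-f)\ge0$. For the second, use $c\tau=q-\bar cf$ and $\bar c\,\bar q/q\ge c$ to get
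$$\frac{c\tau\bar q}{q}=\bar q-\bar cf\,\frac{\bar q}q\le\bar q-cf=\bar f-c\tau.$$
Since $\bar p_1+\bar c\ge1$, the bracket in (11) is at most
$$c\tau\big(1-(\bar p_1+\bar c)f\big)+\bar cf\bar f\ \le\ \bar f\,(c\tau+\bar cf)\ =\ \bar fq\ \le\ \bar fq_1.$$
Thus $cG_+\le L$. ∎

### A.4 Proof of Theorem 2

In group $a$, each of the two kinds of error of $X$ has probability $up_a\bar p_a$. Therefore
$$\mathrm{FPR}_a=\mathrm{FOR}_a=up_a,\qquad \mathrm{FNR}_a=\mathrm{FDR}_a=u\bar p_a.$$
This proves the statements about $X$.

Let $R$ be any predictor, and let $(a,b)$ be $(0,1)$ or $(1,0)$. On the set $S=\{W_b>0\}$, the posterior $r_b$ is an average of $up_b$ and $1-u\bar p_b$. Hence $r_b\ge up_b$ there. Define $\psi=up_b/r_b$ on $S$ and $\psi=0$ elsewhere. Then $0\le\psi\le1$, and (1) gives $\sum P_b\psi=u$.

Let $m=\sum P_a\psi$. The separation gap implies
$$|m-u|\le s,\qquad W_a(S)\ge1-s,\qquad \sum W_a\psi\le p_am+\bar p_a\le u+s+\bar p_a.$$
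By (1),
$$p_am=\sum W_ar_a\psi=up_bW_a(S)+\sum W_a(r_a-r_b)\psi.$$
It follows that $|p_am-up_b|\le us+t(u+s+\bar p_a)$. Together with $|p_am-up_a|\le p_as$, this gives
$$ud\le p_as+\bar p_at+u(s+t)+st.$$

The construction of $\mathcal D_u$ is symmetric in the labels, so the inequality also holds with $p_a$ and $\bar p_a$ exchanged. Since $c\in\{p_0,\bar p_1\}$, we may place the weight $c$ on whichever gap is larger:
$$ud\le c\max(s,t)+\bar c\min(s,t)+u(s+t)+st.$$
If $\min(s,t)\le u$, the last two terms total at most $3u\max(s,t)$, and the theorem follows. If $\min(s,t)>u$, the first two terms already exceed $ud$. ∎

### A.5 Proof of Theorem 3

Put $x=L/c$ and $y=4L/d$, so that $x+y<1$. Claim 2 applies and gives
$$F\le\frac{p_1L}{d-2L},\qquad V\le\frac{\bar p_0L}{d-2L}.$$
We have $L/p_0+3L/d\le x+y<1$, which rearranges to $p_1L<p_0(d-2L)$. So $F<p_0$, and by label symmetry $V<\bar p_1$. We may therefore level the predictive values, obtaining an exactly sufficient classifier.

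The bounds on $F$ and $V$ also give $(d-2L)(1-F-V)\ge d-4L$. By (4), the largest FNR difference is
$$\frac{F(1-V)}{1-F-V}\cdot\frac d{p_0p_1}\le\frac{dL}{p_0(d-4L)}\le\frac x{1-y}\le x+y.$$
The last step uses $x+y\le1$. Label symmetry gives the same bound for the FPR difference.

On $\mathcal D_1$, the feature is independent of $Y$ given $A$. Every predictor thus has $r_a=p_a$ on $\{W_a>0\}$. Exact sufficiency forces groups $0$ and $1$ to have disjoint outputs, so $\Delta^{\rm sep}=1$. A coin flip has loss $d$. ∎

### A.6 Proof of the Corollary

Theorem 1 gives $\mathrm{OPT}_{\rm sep}\le\mathrm{OPT}/c$.

For sufficiency, apply Theorem 3 to any predictor with $(1/c+4/d)L<1$. For any other predictor, output $A$, which is exactly sufficient and has loss $1\le(1/c+4/d)L$. Hence $\mathrm{OPT}_{\rm suff}\le(1/c+4/d)\,\mathrm{OPT}$.

On $\mathcal D_u$, Theorem 2 gives $\mathrm{OPT}\le ud$ and $\min(\mathrm{OPT}_{\rm sep},\mathrm{OPT}_{\rm suff})\ge ud/(c+3u)$. Letting $u\to0$ shows that all three constants are at least $1/c$. The distribution $\mathcal D_1$ gives the lower bound $1/d$ for sufficiency. ∎

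### A.7 Proof of Observation 1

We may assume $s>0$. Apply the leveling of Case 2 in Section A.3 with probability $\sigma/s$, and otherwise keep the original output. The separation gap becomes $s-\sigma$. Each FPR rises, and each TPR falls, by an amount in $[0,\sigma]$.

Identity (8) holds for any two pairs of rates. Use it with the old and new rates exchanged, so that its denominator is the original positive rate $\hat q_a\ge c$. It shows that each PPV falls by an amount in $[0,\sigma\bar c/c]$. By label symmetry the same holds for each NPV. All groups move in the same direction, so no between-group difference grows by more than $\sigma\bar c/c$. ∎
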